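# Transferring Pluralistic Stochastic Dominance to New Tasks: A Sharp Threshold and the Minimax Rate for Optimal Demonstrators

Claude

*Autonomous unpublished manuscript*

## Abstract

Pluralistic stochastic dominance (PSD) asks an imitator to match or exceed the reward distribution of a population of demonstrators under every conical sum of reward features. We determine how much data is needed to provide this guarantee separately on new tasks. We assume deterministic dynamics, $K\ge4$ known features, a known task distribution, and demonstrators who are each optimal for their own reward. The population and the horizon are unrestricted. With $N$ demonstrators, each observed on $m$ random tasks, the minimax expected violation of PSD on a new task is, up to universal constants,

$$\min\Big\{1,\ \sqrt{K/N}+\Big[N\tbinom{m}{K-1}\Big]^{-1/K}\Big\}.$$

Horizon-free transfer is therefore possible exactly when each demonstrator supplies at least $K-1$ demonstrations. Below this threshold, the number of demonstrators needed for a small constant violation grows linearly with the horizon, up to a logarithm. The results are statistical, and our learner is not computationally efficient.

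## 1 Introduction

People who perform the same task trade off its objectives differently. An imitator that matches their average behavior (Abbeel & Ng, 2004; Syed & Schapire, 2007) may serve none of them well. Farajzadeh et al. (2025) address this with **pluralistic stochastic dominance** (PSD). For every reward function in a cone and every reward level, the imitator should reach that level at least as often as the demonstrators do. They motivate learned policy models by generalization to different tasks, but their generalization analysis concerns a single demonstration distribution.

Pooling all tasks into one distribution loses the intended guarantee. Suppose half of all drivers prefer fast routes and half prefer safe ones. An imitator that is always fast in one city and always safe in another can match the pooled distribution exactly, yet it fails half of the drivers in each city. Sampling many trajectories and keeping the best does not help them. We therefore ask for PSD **on each task**, including tasks that nobody has demonstrated.

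One solution is to estimate every demonstrator's reward and randomize among the estimates. With $m$ demonstrations per person and $K$ features, each estimate can err on a fraction of order $K/m$ of the tasks, however many people are recruited. We ask whether many briefly observed demonstrators can reveal the population even though none of them can be learned accurately.

We answer this question for deterministic dynamics, $K\ge4$ known features, a known task distribution, and demonstrators who optimize their own rewards. We make three contributions.

First, we find the minimax violation up to universal constants, simultaneously in $N$, $m$ and $K$ (Theorem 3.3). It vanishes as $N$ grows if and only if $m\ge K-1$. This threshold does not depend on the target accuracy or on the number of behavior modes.

Second, we give a learner that attains this rate (Algorithm 1). It tolerates a fraction $\eta$ of arbitrary demonstrators at the optimal additional cost $O(\eta)$.

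Third, we identify the obstruction below the threshold. Optimal demonstrations can act as shares of a secret, which forces a nearly linear dependence on the horizon (Theorem 4.2). With $m\le K-3$, even task-wise dominance in expectation has no horizon-free guarantee (Corollary 4.3).

## 2 Background and related work

### 2.1 Distributional imitation

Under deterministic dynamics, a policy for a task amounts to a distribution over its trajectories. We identify each trajectory with its feature vector.

**Definition 2.1.** A **task** $x$ has a finite nonempty set $F_x\subset\mathbb R^K$ of trajectories. A **policy** $\pi$ assigns to each task a distribution $\pi_x$ on $F_x$. A **conical sum reward** is a function $y\mapsto u\cdot y$ with $u\in\mathbb R^K_{\ge0}$.

Let $\mathcal U$ be the family of halfspaces $\{y:u\cdot y\ge c\}$ with $u\in\mathbb R^K_{\ge0}$ and $c\in\mathbb R$.

**Definition 2.2** (Farajzadeh et al., 2025, with zero margin). Policy $\pi$ has **pluralistic stochastic dominance** over policy $P$ on task $x$ if $\pi_x(U)\ge P_x(U)$ for every $U\in\mathcal U$.

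Lazzati & Metelli (2025) study the two-sided problem of matching return distributions for all rewards in one tabular environment. Sheebaelhamd et al. (2026) obtain minimax guarantees for recovering Pareto-optimal policies from finitely many experts in a shared tabular environment. Multiple-intention inverse reinforcement learning clusters demonstrations into reward types (Babeş-Vroman et al., 2011). Log-loss behavior cloning has horizon-free guarantees when the policy class has bounded complexity (Foster et al., 2024). Our main theorem places no bound on the number of types, states, tasks or trajectories.

### 2.2 Learning a single demonstrator

One optimal demonstrator with a linear reward can be learned at a rate independent of the number of trajectories. This follows from sample compression for multiclass linear predictors (Daniely & Shalev-Shwartz, 2014; Balcan et al., 2014) or from the scenario approach (Calafiore & Campi, 2005). Fatemi et al. (2026) establish tight bounds of order $K/m$ for noiseless inverse optimization. Our Lemma 3.5 is a version of this known fact that handles ties, and it uses the standard Helly argument (Amenta, 1994).

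### 2.3 Learning a population

Econometrics studies populations of linear preferences as random coefficient models. Gautier & Kitamura (2013) estimate the coefficient distribution from one binary choice per person, under smoothness and support conditions. For linear panel regression, Graham & Powell (2012) treat the irregular case with as many observations per person as coefficients. Botosaru & Powell (2026) give support conditions that identify moments with fewer observations. For nonparametric mixtures, the number of observations per person needed for identification grows with the number of components (Vandermeulen & Scott, 2019).

Our goal is prediction on new tasks. The population need not be identifiable, and we impose no smoothness or support conditions. We build on multilevel Monte Carlo (Giles, 2008), minimum-distance estimation (Yatracos, 1985; Devroye & Lugosi, 2001), and polynomial and modular secret sharing (Shamir, 1979; Asmuth & Bloom, 1983).

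## 3 Approach

Throughout, $K\ge4$ and $d=K-1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants. Proofs appear in Appendix B.

### 3.1 Task-wise dominance

Tasks are drawn from a distribution $\mathcal D$. We take it to be countably supported to avoid questions of measurability. Let $\Theta$ be the probability simplex in $\mathbb R^K$.

**Definition 3.1.** A **demonstrator** with weights $\theta\in\Theta$ chooses on task $x$ the trajectory $h_\theta(x)$ that maximizes $\theta\cdot y$ over $F_x$. Ties go to the lexicographically largest trajectory. A **population** is any distribution $G$ on $\Theta$. Its policy $P^G$ draws $\theta\sim G$ and follows $h_\theta$.

**Definition 3.2.** The **task-wise violation** of a policy $\pi$ is

$$V(\pi,G)=\mathbb E_{x\sim\mathcal D}\ \max_{U\in\mathcal U}\big[P^G_x(U)-\pi_x(U)\big]\in[0,1].$$

The reward and its level are chosen after the task. Hence $V=0$ exactly when PSD holds on almost every task. In the driving example, $V=1/2$.

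The data come from $N$ independent demonstrators $\theta_i\sim G$. Each receives $m$ independent tasks $x_{ij}\sim\mathcal D$ and supplies the list $S_i=((x_{ij},y_{ij}))_{j\le m}$, where $y_{ij}=h_{\theta_i}(x_{ij})$. The learner sees these lists and knows $\mathcal D$, but it does not see the weights. It may be randomized and may output any policy $\hat\pi$. The **minimax violation** is

$$\mathcal R(N,m,K)=\sup_{\mathcal D}\ \inf_{\hat\pi}\ \sup_G\ \mathbb E\,V(\hat\pi,G).$$

### 3.2 The minimax rate

**Theorem 3.3.** *For all $K\ge4$ and $N,m\ge1$,*

$$\mathcal R(N,m,K)\asymp\min\Big\{1,\ \sqrt{K/N}+\Big[N\tbinom m{K-1}\Big]^{-1/K}\Big\},\tag{1}$$

*where $0^{-1/K}=\infty$. If $m\le K-2$, then $\mathcal R(N,m,K)\ge5/16$ for every $N$.*

The term $\sqrt{K/N}$ is the cost of sampling the population and arises even with one task. The second term is the cost of transfer. For fixed $K$ and fixed $m\ge K-1$, the violation decays as $N^{-1/K}$.

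The formula also says how to divide a demonstration budget.

**Corollary 3.4.** *Let $\delta>0$ be below a sufficiently small universal constant.*

*(a) The least total number of demonstrations $Nm$ for which $\mathcal R\le\delta$ is $\asymp K^2\delta^{-3+1/(K-1)}$. This order is attained with $N\asymp K/\delta^2$ and $m\asymp K\delta^{-1+1/(K-1)}$.*

*(b) If $N\le2^K$ and $\mathcal R\le\delta$, then $m\gtrsim K/\delta$.*

Thus, until the number of demonstrators is exponential in $K$, each must supply as many demonstrations, up to a constant, as suffice to learn them individually.

### 3.3 Policy learning algorithm

We view a deterministic policy $h$ as the policy that puts unit mass on $h(x)$. Sums and differences of policies are then **kernels**, which assign a signed measure $\mu_x$ on $F_x$ to each task. Define

$$\|\mu\|_x=\max_{U\in\mathcal U}|\mu_x(U)|,\qquad \|\mu\|=\mathbb E_x\|\mu\|_x,\qquad \operatorname{dis}(h,h')=\mathbb P_x\big(h(x)\ne h'(x)\big).$$

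Then $V(\pi,G)\le\|\pi-P^G\|$ and $\|h-h'\|\le\operatorname{dis}(h,h')$. For a list $T$ and a set $I$ of positions, $T_I$ denotes the corresponding sublist.

**Lemma 3.5.** *There is a map $\operatorname{Fit}$ from finite demonstration lists to deterministic policies that does not depend on the order of the list and has the following properties. Let $T$ be a list of length $t$ generated by one demonstrator $\theta$.*

*(a) $\operatorname{Fit}(T)$ reproduces every demonstration in $T$.*

*(b) Some $J\subseteq[t]$ with $|J|\le d$ satisfies $\operatorname{Fit}(T_I)=\operatorname{Fit}(T)$ whenever $J\subseteq I\subseteq[t]$.*

*(c) If the tasks are independent draws from $\mathcal D$, then $\mathbb E\operatorname{dis}(\operatorname{Fit}(T),h_\theta)\le d/(t+1)$.*

Imagine extending a demonstrator's list from $m$ tasks to $t\gg m$ tasks. Occasionally the $d$ decisive demonstrations in (b) are already among the first $m$. The short list then gives the same fit as the long one. We show that one can single out such *lucky* demonstrators with probability exactly $\binom md/\binom td$, independently of their weights and of the long fit. They therefore form an unbiased sample of accurately fitted demonstrators.

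There are two difficulties. First, lucky demonstrators are scarce when $t$ is large. We use them only to estimate the small difference between fits at successive lengths. Second, the learner cannot tell who is lucky. We list the possibilities and let held-out demonstrators choose among them.

Assume $N\ge2$ and $m\ge d$. Set

$$n=\lfloor N/2\rfloor,\qquad \epsilon=6\,(nm^d)^{-1/K},\qquad t_0=\lfloor m/2\rfloor,\qquad t_\ell=2^{\ell-1}m\quad(\ell\ge1).$$

If $m\epsilon<1$, let $L$ be the first index with $t_L\ge1/\epsilon$. For $1\le\ell\le L$, put $\kappa_\ell=\min\{\ell,L-\ell\}$ and

$$p_\ell=\frac{\binom md}{\binom{t_\ell}d},\qquad n_\ell=\Big\lceil\frac{2^{\kappa_\ell/2}}{t_\ell\epsilon^2}\Big\rceil,\qquad N_\ell=\Big\lceil\frac{4n_\ell}{p_\ell}\Big\rceil.\tag{2}$$

Lemma B.2 shows that $N_\ell\le n$.

A **test** is a function $\varphi(x,y)=\sigma_x\mathbb I[y\in U_x]$ with $\sigma_x\in\{-1,1\}$ and $U_x\in\mathcal U$. Write $\langle\varphi,\mu\rangle=\mathbb E_x\sum_y\varphi(x,y)\mu_x(y)$, so that $|\langle\varphi,\mu\rangle|\le\|\mu\|$. For a finite family $\mathcal M$ of kernels, let $\Phi(\mathcal M)$ contain, for each pair $\mu,\mu'\in\mathcal M$, one test with $\langle\varphi,\mu-\mu'\rangle=\|\mu-\mu'\|$. Such a test is found by maximizing on each task separately.

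---

**Algorithm 1** Population transfer

**Input:** Lists $S_1,\dots,S_N$ and task distribution $\mathcal D$

**Output:** Policy $\hat\pi$

1. For $n<i\le2n$, let $g_i$ be the fit to the first $t_0$ demonstrations of $S_i$. Let $\bar g$ be the average of the $g_i$. If $m\epsilon\ge1$, return $\bar g$.

2. For each $1\le\ell\le L$ and $i\le N_\ell$, append to $S_i$ another $t_\ell-m$ fresh tasks, labeled by $\operatorname{Fit}(S_i)$. Draw a uniformly random sublist $S'$ of length $t_{\ell-1}$ from the result. Set $Z_{i\ell}=\operatorname{Fit}(S_i)-\operatorname{Fit}(S')$.

3. Let $\mathcal M$ contain all kernels $\sum_{\ell=1}^L n_\ell^{-1}\sum_{i\in I_\ell}Z_{i\ell}$, where each $I_\ell\subseteq[N_\ell]$ is empty or has size $n_\ell$.

4. Choose $\hat\mu\in\mathcal M$ to minimize $\max_{\varphi\in\Phi(\mathcal M)}|\langle\varphi,\mu\rangle-\hat E(\varphi)|$, where
$$\hat E(\varphi)=\frac1{n(m-t_0)}\sum_{i=n+1}^{2n}\ \sum_{j=t_0+1}^m\big[\varphi(x_{ij},y_{ij})-\varphi(x_{ij},g_i(x_{ij}))\big].$$

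5. On each task $x$, let $\hat\pi_x$ be a probability distribution on $F_x$ nearest to $(\bar g+\hat\mu)_x$ in $\|\cdot\|_x$.

---

### 3.4 Generalization analysis

**Theorem 3.6.** *For $K\ge4$, $N\ge2$, $m\ge K-1$, and every $\mathcal D$ and $G$, Algorithm 1 satisfies*

$$\mathbb E\|\hat\pi-P^G\|\lesssim\sqrt{K/N}+\Big[N\tbinom m{K-1}\Big]^{-1/K}.$$

This guarantee is two-sided, while our lower bounds hold for the one-sided violation. Matching the population is therefore no harder, in the minimax sense, than dominating it.

The algorithm also tolerates demonstrators outside the model. Under **$\eta$-contamination**, each demonstrator is marked independently with probability $\eta$. A marked demonstrator may report any feasible trajectories, chosen using their own weights, tasks and private randomness. The target remains $P^G$.

**Corollary 3.7.** *For $\eta\le1/2$, the minimax violation under worst-case $\eta$-contamination is $\asymp\min\{1,\eta+\mathcal R(N,m,K)\}$. For $m\ge K-1$ and $N\ge2$, Algorithm 1 attains this without knowing $\eta$.*

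**Remark 3.8.** The threshold does not require knowing $\mathcal D$. Step 2 only samples from it. The finitely many expectations in Step 4 have integrands bounded by $L$, so Hoeffding's inequality lets fresh tasks estimate them to expected maximum error $\epsilon$. The number of tasks needed depends only on $N,m,K$. These tasks can be taken from additional demonstrators. This preserves horizon-free consistency for $m\ge K-1$, although we do not claim that it preserves the rate (1).

## 4 Lower bounds

### 4.1 Demonstrations as shares of a secret

Our hard instances identify a demonstrator's weights with the coefficients of an integer polynomial $z$ of degree less than $d$. On task $j$, the optimal trajectory is indexed by $z(j)$. Its residue modulo a task-specific prime decides which of two opposing rewards it favors.

All members of a group share this residue, so the imitator must learn it. Yet any $d-1$ other values of $z$ reveal almost nothing about it. Each person has an independent polynomial, so values from different people cannot be combined. Using several groups, each informative on its own block of tasks, gives the full rate.

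**Theorem 4.1.** *Let $K\ge4$, $N,m\ge1$, and $q=\max\{1,\lceil(8N\binom md)^{1/K}\rceil\}$. There is a finitely supported $\mathcal D$ on which every learner has*

$$\sup_G\mathbb E\,V(\hat\pi,G)\ge\frac5{16q}.$$

*Its tasks satisfy $\log|F_x|\lesssim(Nm+K)\log(Nm+K)$.*

### 4.2 Below the threshold

We say that a task has **horizon $H$** if it has at most $2^H$ trajectories. These are the tasks realizable by $H$ binary decisions with deterministic dynamics and arbitrary trajectory features.

**Theorem 4.2.** *Let $K\ge4$, and restrict attention to tasks of horizon $H\ge2$.*

*(a) With one demonstration per demonstrator, some learner has $\mathbb E\,V\lesssim\big(K^2(H+\log N)/N\big)^{1/4}$ for every $\mathcal D$ and $G$.*

*(b) If $m\le K-2$ and a learner has $\mathbb E\,V<5/16$ for every $\mathcal D$ and $G$, then $Nm+K\gtrsim H/\log H$.*

Fix $K$ and a target violation below $5/16$. With $K-2$ demonstrations each, the number of demonstrators needed lies between order $H/\log H$ and order $H$. With one more demonstration each, it is bounded independently of $H$.

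The instances of Theorem 4.1 exploit small differences in reward. At the cost of one feature, these differences can be made large.

**Corollary 4.3.** *If $1\le m\le K-3$, then for every $N$ there is a task distribution with features in $[-1,1]^K$ on which every learner satisfies*

$$\sup_G\ \mathbb E\ \mathbb E_x\max_{u\in\Theta}\Big[\mathbb E_{y\sim P^G_x}\,u\cdot y-\mathbb E_{y\sim\hat\pi_x}\,u\cdot y\Big]\ge0.3.$$

## 5 Discussion and conclusions

A population of optimal demonstrators can be imitated on new tasks to any accuracy without learning its typical member accurately. For $K\ge4$ features, deterministic dynamics and an unrestricted horizon, this takes $K-1$ demonstrations per person. Formula (1) gives the trade-off between recruiting more people and observing each for longer.

The lower bounds apply to every broader model that includes optimal demonstrators. They are worst-case results, and they use finely tuned weights and horizons that grow with the sample size. The upper bound assumes exact optimality outside the contaminated fraction. It does cover systematic suboptimality explained by features, such as effort, that users do not value. In that case, improving each output trajectory on the remaining features preserves the guarantee for rewards built from them.

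Several questions remain open. Step 4 searches an exponentially large family, and we do not know whether an efficient learner attains (1). We have not determined the rate for $K\le3$, for stochastic dynamics, or when every demonstrator is noisy.

## A Additional Background Material

### A.1 Standard bounds

We use three known facts.

**(F1)** For points $y_1,\dots,y_k\in\mathbb R^K$ and independent uniform signs $\sigma_i$,
$$\mathbb E\max_{U\in\mathcal U}\Big|\sum_i\sigma_i\mathbb I[y_i\in U]\Big|\lesssim\sqrt{Kk}.$$
This is the chaining bound for a class of VC dimension at most $K+1$ (Devroye & Lugosi, 2001, Chapters 3–4).

**(F2)** For each $\varphi$ in a finite set $\Phi$, let $A_\varphi$ be an average of $k$ independent variables in $[-1,1]$ whose average variance is at most $v$. With $\Lambda=\log(2|\Phi|)$,
$$\mathbb E\max_\varphi|A_\varphi-\mathbb EA_\varphi|\lesssim\sqrt{v\Lambda/k}+\Lambda/k.$$
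This is the maximal form of Bernstein's inequality (Boucheron et al., 2013, Chapter 2).

**(F3)** The minimax expected total variation error for estimating a distribution on $K\ge2$ symbols from $N$ samples is $\asymp\min\{1,\sqrt{K/N}\}$ (see Canonne, 2020).

### A.2 Averaging and selection

**Lemma A.1.** *Let $(h_i,h_i')$, $i\le k$, be independent and identically distributed pairs of deterministic policies with $\mathbb E\operatorname{dis}(h_1,h_1')\le v$. Then*

$$\mathbb E\Big\|\frac1k\sum_i(h_i-h_i')-\mathbb E(h_1-h_1')\Big\|\lesssim\sqrt{\frac{Kv}k},\qquad \mathbb E\Big\|\frac1k\sum_ih_i-\mathbb Eh_1\Big\|\lesssim\sqrt{\frac Kk}.$$

*Proof.* Fix $x$ and symmetrize. Only the $k_x$ indices with $h_i(x)\ne h_i'(x)$ contribute to the first sum. Apply (F1) separately to the points $h_i(x)$ and to the points $h_i'(x)$ at these indices. The expected error at $x$ is then $\lesssim\mathbb E\sqrt{Kk_x}/k$. Average over $x$, and use Jensen's inequality with $\mathbb E_x\mathbb Ek_x\le kv$. The second bound follows from symmetrization and (F1) with all $k$ indices. $\square$

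**Lemma A.2** (Yatracos selection). *Let $\mathcal M$ be a finite family of kernels, and let $\hat E$ be any real function on $\Phi=\Phi(\mathcal M)$. Let $\hat\mu$ minimize $s(\mu)=\max_{\varphi\in\Phi}|\langle\varphi,\mu\rangle-\hat E(\varphi)|$ over $\mathcal M$. For every kernel $\nu$,*

$$\|\hat\mu-\nu\|\le3\min_{\mu\in\mathcal M}\|\mu-\nu\|+2s(\nu).$$

*Proof.* For $\mu\in\mathcal M$, the test for the pair $(\hat\mu,\mu)$ gives
$$\|\hat\mu-\mu\|\le s(\hat\mu)+s(\mu)\le2s(\mu)\le2\|\mu-\nu\|+2s(\nu).$$
The triangle inequality completes the proof. $\square$

## B Proofs of Theorems and Lemmas

### B.1 Fitting one demonstrator

*Proof of Lemma 3.5.* For a demonstration $(x,y)$ and $\lambda>0$, define the polytope

$$C_{x,y}(\lambda)=\big\{w\in\Theta:\ w\cdot(y-y')\ge\lambda\,\mathbb I[y'>_{\rm lex}y]\ \text{ for all }y'\in F_x\big\}.$$

Every $w$ in it has $h_w(x)=y$. Conversely, if $h_\theta(x)=y$, then $\theta\in C_{x,y}(\lambda)$ for all small $\lambda$.

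If $T$ is generated by some demonstrator, its polytopes therefore intersect for all small $\lambda$. Let $w_T(\lambda)$ be the lexicographically least point of the intersection, where the intersection is $\Theta$ if $T$ is empty. This point is a vertex, so it solves one of finitely many nonsingular linear systems whose solutions are affine in $\lambda$. The feasibility and the lexicographic order of these solutions are constant for small $\lambda$. Hence $w_T(\lambda)$ is affine in $\lambda$ for small $\lambda$.

It follows that, on each task $x$, the trajectory $h_{w_T(\lambda)}(x)$ is eventually constant as $\lambda\downarrow0$. Define $\operatorname{Fit}(T)(x)$ to be this trajectory. On lists that no demonstrator generates, let $\operatorname{Fit}$ return a fixed policy. Order invariance and (a) are immediate.

For (b), fix a small $\lambda$. The $t$ polytopes and the convex set $\{w\in\Theta:w<_{\rm lex}w_T(\lambda)\}$ have empty intersection in a $d$-dimensional affine space. By Helly's theorem, some subfamily of at most $d+1$ of them has empty intersection. This subfamily includes the last set, since $w_T(\lambda)$ lies in all the others.

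Let $J$ index the polytopes in the subfamily. Then $|J|\le d$, and $w_{T_I}(\lambda)=w_T(\lambda)$ for every $I\supseteq J$. There are finitely many choices of $J$, so one of them works along a sequence $\lambda\downarrow0$. This proves (b).

For (c), take a list of $t+1$ independent demonstrations from $\theta$. By (a) and (b), at most $d$ of them are mispredicted by the fit to the other $t$. Exchangeability gives the bound. $\square$

### B.2 The upper bound

Let $P_t=\mathbb E\operatorname{Fit}(T)$, where $T$ consists of $t$ random tasks labeled by one $\theta\sim G$. Lemma 3.5(c) gives

$$\|P_t-P^G\|\le d/(t+1).\tag{3}$$

The next three lemmas assume $m\epsilon<1$. Since $m\ge3$, we then have $\epsilon<1/3$. We also have $t_L<2/\epsilon$.

**Lemma B.1** (Lucky demonstrators). *Fix $1\le\ell\le L$. Using auxiliary randomness, each demonstrator $i\le N_\ell$ can be declared lucky, independently and with probability $p_\ell$, so that the following holds. Given the set of lucky demonstrators, their kernels $Z_{i\ell}$ are independent copies of $h-h'$, where $h,h'$ are random deterministic policies with*

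$$\mathbb E(h-h')=P_{t_\ell}-P_{t_{\ell-1}},\qquad\mathbb E\operatorname{dis}(h,h')\le3d/t_\ell.$$

*Proof.* Write $t=t_\ell$. Let $T$ contain the $m$ original tasks of demonstrator $i$ followed by the $t-m$ fresh ones, all labeled by the true weights $\theta_i$. Let $J'$ be the set of $t_{\ell-1}$ positions drawn in Step 2. Put $h=\operatorname{Fit}(T)$ and $h'=\operatorname{Fit}(T_{J'})$. The mean of $h-h'$ is as stated. By Lemma 3.5(c) and $t_{\ell-1}+1\ge t/2$, the expected disagreement is at most $d/t+2d/t$.

Call a set of exactly $d$ positions a *basis* if it has the property in Lemma 3.5(b). A basis exists, because supersets inherit that property and $t\ge d$. Given $T$, draw a basis $J$ uniformly and independently of $J'$. Declare the demonstrator lucky if $J\subseteq[m]$.

The joint law of $(T,J,J')$ is invariant under permutations of the $t$ positions. Such permutations leave $(h,h')$ unchanged and act transitively on sets of $d$ positions. So for any event $A$, the probability $\mathbb P((h,h')\in A,\ J=J_0)$ does not depend on $J_0$. Thus $J$ is uniform and independent of $(h,h')$. Being lucky therefore has probability $\binom md/\binom td$ and is independent of $(h,h')$.

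For a lucky demonstrator, $\operatorname{Fit}(S_i)=\operatorname{Fit}(T)=h$. This policy reproduces $T$, so all labels assigned in Step 2 are correct. Hence $S'=T_{J'}$ and $Z_{i\ell}=h-h'$. The construction is independent across demonstrators. $\square$

**Lemma B.2.** *We have $N_\ell\le n$ for every $\ell$, and $\log(2|\Phi(\mathcal M)|)\lesssim K/(m\epsilon^2)$.*

*Proof.* Since $t_\ell\epsilon^2<2\epsilon<1$, rounding in (2) at most doubles $n_\ell$. Together with $(a/d)^d\le\binom ad\le(ea/d)^d$, this gives

$$n_\ell\le\frac{2\cdot2^{\kappa_\ell/2}}{t_\ell\epsilon^2},\qquad p_\ell\ge\Big(\frac m{et_\ell}\Big)^d,\qquad N_\ell\le\frac{5n_\ell}{p_\ell}.$$

Also $2^{\kappa_\ell/2}\le t_L/t_\ell$, so $2^{\kappa_\ell/2}t_\ell^{d-1}\le t_L^{d-1}\le(2/\epsilon)^{d-1}$. Therefore

$$N_\ell\le\frac{5(2e)^d}{m^d\epsilon^K}=\frac{5(2e)^d}{6^K}\,n\le n.$$

Level $\ell$ offers $1+\binom{N_\ell}{n_\ell}\le(eN_\ell/n_\ell)^{n_\ell}$ choices, and $\log(eN_\ell/n_\ell)\le\log(5e/p_\ell)\lesssim K\ell$. Using $\kappa_\ell\le\ell$,

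$$\log|\mathcal M|\lesssim\frac K{m\epsilon^2}\sum_{\ell\ge1}\ell\,2^{-\ell/2}\lesssim\frac K{m\epsilon^2}.$$

Finally, $|\Phi(\mathcal M)|\le|\mathcal M|^2$ and $K/(m\epsilon^2)\ge1$. $\square$

**Lemma B.3.** *We have $\mathbb E\min_{\mu\in\mathcal M}\|\mu-(P^G-P_{t_0})\|\lesssim K\epsilon$.*

*Proof.* Let $I_\ell$ consist of the first $n_\ell$ lucky demonstrators at level $\ell$, or be empty if there are too few. The number of lucky demonstrators is binomial with mean at least $2n_\ell$. By a Chernoff bound, $I_\ell$ is empty with probability at most $e^{-n_\ell/4}$.

If $I_\ell$ is empty, the error at level $\ell$ is $\|P_{t_\ell}-P_{t_{\ell-1}}\|\le3d/t_\ell$. Otherwise Lemmas B.1 and A.1 apply. Hence

$$\mathbb E\Big\|\frac1{n_\ell}\sum_{i\in I_\ell}Z_{i\ell}-(P_{t_\ell}-P_{t_{\ell-1}})\Big\|\lesssim\frac K{\sqrt{t_\ell n_\ell}}+\frac K{t_\ell}e^{-n_\ell/4}\lesssim\frac K{\sqrt{t_\ell n_\ell}}\le K\epsilon\,2^{-\kappa_\ell/4}.$$

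Each value of $\kappa_\ell$ occurs at most twice, so these errors sum to $O(K\epsilon)$. The means telescope to $P_{t_L}-P_{t_0}$. By (3), $\|P_{t_L}-P^G\|\le d\epsilon$. $\square$

*Proof of Theorem 3.6.* The bound $\binom md\le(em/d)^d$ gives

$$\Big[N\tbinom md\Big]^{-1/K}\ge(d/e)^{d/K}(Nm^d)^{-1/K}\gtrsim K(Nm^d)^{-1/K}.\tag{4}$$

Since $N\le3n$, the right side is $\gtrsim K\epsilon$. It therefore suffices to bound the expected error by $O(\sqrt{K/n}+K\epsilon)$.

If $m\epsilon\ge1$, Lemma A.1 and (3) give $\mathbb E\|\bar g-P^G\|\lesssim\sqrt{K/n}+K/m$, which is enough. Assume from now on that $m\epsilon<1$.

For the held-out demonstrators, define

$$\nu=\frac1n\sum_{i=n+1}^{2n}(h_{\theta_i}-g_i),\qquad\hat v=\frac1n\sum_{i=n+1}^{2n}\operatorname{dis}(h_{\theta_i},g_i).$$

Then $\mathbb E\nu=P^G-P_{t_0}$ and $\mathbb E\hat v\le2d/m$. Moreover, $\bar g+\nu$ is an average of $n$ independent policies $h_{\theta_i}$. Lemmas A.1 and B.3 give

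$$\mathbb E\|\bar g+\nu-P^G\|\lesssim\sqrt{K/n},\qquad\mathbb E\min_{\mu\in\mathcal M}\|\mu-\nu\|\lesssim\sqrt{K/n}+K\epsilon.\tag{5}$$

Now condition on $\mathcal M$, on the held-out weights, and on the first $t_0$ demonstrations of each held-out list. The family $\mathcal M$ uses only the first $n$ demonstrators, by Lemma B.2. So for each $\varphi\in\Phi(\mathcal M)$, the statistic $\hat E(\varphi)$ is an average of at least $nm/2$ independent variables in $[-1,1]$, and its mean is $\langle\varphi,\nu\rangle$.

A term vanishes whenever $g_i$ predicts the demonstration correctly. The average variance is therefore at most $\hat v$. By (F2), Lemma B.2 and Jensen's inequality,

$$\mathbb E\max_\varphi|\hat E(\varphi)-\langle\varphi,\nu\rangle|\lesssim\frac K{\sqrt{nm^3\epsilon^2}}+\frac K{nm^2\epsilon^2}.\tag{6}$$

Because $d\ge3$ and $m\epsilon<1$,

$$nm^3\epsilon^4=n\epsilon(m\epsilon)^3\ge n\epsilon(m\epsilon)^d=6^K\ge1.$$

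The right side of (6) is thus at most $K\epsilon+Km\epsilon^2\le2K\epsilon$.

Lemma A.2, (5) and (6) now give $\mathbb E\|\bar g+\hat\mu-P^G\|\lesssim\sqrt{K/n}+K\epsilon$. Since $P^G_x$ is itself a probability distribution on $F_x$, Step 5 at most doubles the error on each task. $\square$

### B.3 The lower bound

*Proof of Theorem 4.1.* We construct the populations, then the tasks, and then show that the data hide the bits that the imitator needs.

**Populations.** Let $M=8Nm$, and let $r_1,\dots,r_M$ be the first $M$ primes larger than $M$. Set

$$Q=\prod_jr_j,\qquad W=8Nd(M+1)^d,\qquad B=QWdM^d.$$

Let $\mathcal Z$ be the set of polynomials of degree less than $d$ with coefficients in $\{0,\dots,WQ-1\}$. Then $0\le z(j)<B$ for all $z\in\mathcal Z$ and $j\in[M]$. For $\beta\in\{0,1\}^M$, put

$$\mathcal Z_\beta=\{z\in\mathcal Z:\ z(j)\equiv\beta_j\pmod{r_j}\ \text{ for all }j\in[M]\}.$$

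By the Chinese remainder theorem, this set contains a constant polynomial. It is a union of coefficient residue classes modulo $Q$, and each class has $W^d$ members in $\mathcal Z$.

For an array $b\in\{0,1\}^{q\times M}$ with rows $b_\gamma$, define the population $G_b$ as follows. Draw a group $\gamma$ uniformly from $[q]$ and a polynomial $z$ uniformly from $\mathcal Z_{b_\gamma}$. Let $\zeta=z+\gamma B$, with coefficients $\zeta_0,\dots,\zeta_{d-1}$. The demonstrator's weights are

$$\theta=\theta^\circ+\rho\Big(\zeta_0,\dots,\zeta_{d-1},-\sum_i\zeta_i\Big),\qquad\theta^\circ=(1/K,\dots,1/K).$$

Only finitely many $\zeta$ occur, so all these weights lie in $\Theta$ when $\rho>0$ is small.

**Tasks.** For $j\in[M]$, obtain $a_j$ from the vector $(1,j,\dots,j^{d-1},0)$ by subtracting its mean from every coordinate. Then $a_j\cdot\theta^\circ=0$ and $a_j\cdot\theta=\rho\,\zeta(j)$.

The hyperplane $a_j^\perp$ has dimension $K-1\ge3$ and contains the positive vector $\theta^\circ$. It therefore contains positive vectors $u_j^+,u_j^-$ such that $\theta^\circ,u_j^+,u_j^-$ are linearly independent. By this independence, there are vectors $v_j,w_j$ with

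$$v_j\cdot\theta^\circ=1,\qquad v_j\cdot u_j^\pm=0,\qquad w_j\cdot u_j^\pm=\pm1.$$

Let $\mathcal D$ be uniform on $[q]\times[M]$, and call $\{\gamma\}\times[M]$ *block* $\gamma$. Task $(\gamma,j)$ has one trajectory for each integer $k\in[\gamma B,(\gamma+1)B]$, namely

$$f_j(k)=\frac k\rho\,a_j-\frac{k^2}2\,v_j+\rho\,\psi_j(k)\,w_j,\qquad\psi_j(k)=\mathbb I[k\equiv1\ (\mathrm{mod}\ r_j)].$$

As $\rho\downarrow0$, we have $\theta\cdot f_j(k)\to k\zeta(j)-k^2/2$ and $\theta^\circ\cdot f_j(k)\to-k^2/2$. Fix $\rho$ small enough for the finitely many choices of $\zeta,j,k$. This choice does not depend on $b$. The trajectories of each task are then distinct, and every demonstrator's unique optimum is the allowed integer nearest to $\zeta(j)$.

On task $(\gamma,j)$, a member of group $\gamma$ thus chooses $k=\gamma B+z(j)$. Since $Q$ divides $B$, this choice has $\psi_j(k)=b_{\gamma j}$. Members of lower groups choose $\gamma B$, and members of higher groups choose $(\gamma+1)B$. Both endpoints have $\psi_j=0$. So the population gives the event $\{\psi_j=1\}$ probability $b_{\gamma j}/q$.

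Since $u_j^\pm\cdot f_j(k)=\pm\rho\,\psi_j(k)$, both this event and its complement are cut out by halfspaces in $\mathcal U$. Hence every policy satisfies

$$V(\pi,G_b)\ge\frac1{qM}\sum_{\gamma,j}\Big|\pi_{(\gamma,j)}(\psi_j=1)-\frac{b_{\gamma j}}q\Big|.\tag{7}$$

**Each bit is hidden.** Let $b,b'$ agree except that $b_{\gamma j}=0$ and $b'_{\gamma j}=1$. We bound the total variation distance between the laws of one demonstrator's list under $G_b$ and $G_{b'}$. Use the same group and the same tasks in both cases. If the group is not $\gamma$, the conditional laws coincide.

Call the demonstrator *revealing* if they belong to group $\gamma$ and receive either task $(\gamma,j)$ or at least $d$ tasks from block $\gamma$. This has probability at most

$$\frac mM+\frac1q\binom md q^{-d}\le\frac1{8N}+\frac1{8N}.$$

For a non-revealing member of group $\gamma$, the trajectories are determined by the values $z(i)$, $i\in I$, for some $I\subseteq[M]\setminus\{j\}$ with $|I|\le d-1$. Because $r_j>M$, the product $\prod_{i\in I}(j-i)$ is invertible modulo $r_j$. The Chinese remainder theorem gives an integer $c\in[0,Q)$ with

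$$c\prod_{i\in I}(j-i)\equiv1\pmod{r_j},\qquad c\equiv0\pmod{r_{j'}}\quad\text{for all }j'\ne j.$$

Consider the shift $z(X)\mapsto z(X)+c\prod_{i\in I}(X-i)$. It keeps the degree below $d$ and preserves the values on $I$. It maps the residue classes forming $\mathcal Z_{b_\gamma}$ bijectively onto those forming $\mathcal Z_{b'_\gamma}$. In particular, these two sets have equal size.

The shift changes each coefficient by at most $Q(M+1)^d$. It therefore moves at most a fraction $d(M+1)^d/W=1/(8N)$ of each class out of $\mathcal Z$. So the conditional laws of the list differ by at most $1/(8N)$ in total variation.

Altogether, one list contributes at most $3/(8N)$. The laws of the full data set thus differ by at most $3/8$.

**Conclusion.** Let $\hat p=\hat\pi_{(\gamma,j)}(\psi_j=1)$. We always have $|\hat p|+|\hat p-1/q|\ge1/q$, so

$$\mathbb E_b|\hat p|+\mathbb E_{b'}|\hat p-1/q|\ge\frac{1-3/8}q.$$

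Averaging (7) over a uniformly random $b$ gives expected violation at least $5/(16q)$. Some $G_b$ attains at least this value.

Each task has $B+1$ trajectories. The $r_j$ lie among the first $2M$ primes, so $\log Q\lesssim M\log M$. Hence $\log(B+1)\lesssim(Nm+K)\log(Nm+K)$. $\square$

*Proof of Theorem 3.3.* The upper bound is Theorem 3.6, together with $V\le1$ when $m<d$ or $N=1$.

If $m<d$, Theorem 4.1 applies with $q=1$ and gives $\mathcal R\ge5/16$. Otherwise $q\le4[N\binom md]^{1/K}$, which gives the second term of (1).

For the first term, take a single task whose trajectories are the unit vectors $e_1,\dots,e_K$, and let $G$ be supported on those vectors. Demonstrator $e_k$ always chooses $e_k$, so the data amount to $N$ samples from $G$. Every subset of the unit vectors is cut out by a halfspace in $\mathcal U$, so $V$ is the total variation distance. By (F3), $\mathcal R\gtrsim\min\{1,\sqrt{K/N}\}$. The larger of the two lower bounds is at least half their sum. $\square$

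### B.4 Consequences

*Proof of Corollary 3.4.* Suppose $\mathcal R\le\delta$. By Theorem 3.3 and (4), we have $m\ge d$, $N\ge cK/\delta^2$ and $Nm^d\ge(cK/\delta)^{d+1}$ for a universal $c>0$. Thus

$$(Nm)^d=N^{d-1}\cdot Nm^d\ge(cK)^{2d}\delta^{-3d+1}.$$

Conversely, take $N=\lceil CK/\delta^2\rceil$ and $m=\lceil CK\delta^{-1+1/d}\rceil$. Then $N\binom md\ge N(m/d)^d\ge(C/\delta)^K$. So (1) gives $\mathcal R\le\delta$ for a large universal $C$. This proves (a).

If $N\le2^K$, the bound on $Nm^d$ gives $m\ge(cK/2\delta)^{K/d}\ge cK/(2\delta)$ for small $\delta$. This proves (b). $\square$

*Proof of Corollary 3.7.* Generate uncontaminated data first, and then let the marked demonstrators alter their lists. In Lemma B.3, count only unmarked demonstrators as lucky. The expected number of lucky demonstrators is $(1-\eta)p_\ell N_\ell\ge2n_\ell$, so that lemma is unchanged. The family $\mathcal M$ remains independent of the held-out data.

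Let $\hat\eta$ be the marked fraction of held-out demonstrators. Their alterations change $\bar g$ by at most $\hat\eta$ in norm and change each $\hat E(\varphi)$ by at most $2\hat\eta$. Apply the proof of Theorem 3.6 with $\nu$ defined from the uncontaminated data. The bound increases by $O(\mathbb E\hat\eta)=O(\eta)$.

The earlier lower bounds persist, since marked demonstrators may leave their lists unchanged. For the term $\eta$, take one task with trajectories $e_1,e_2$. In the first population, everyone has weights $e_1$ and marked demonstrators report $e_2$. In the second, a fraction $\eta$ has weights $e_2$, the rest have weights $e_1$, and nobody alters a list. The data have the same law, while the targets differ by $\eta$. One of the two cases has expected violation at least $\eta/2$. $\square$

*Proof of Theorem 4.2.* For (a), we may assume $N\ge K$ and $N\ge H+\log N$, since the bound is otherwise trivial. Draw $N$ fresh tasks, and let $T_\theta$ be these tasks labeled by $\theta$. By Lemma 3.5(b), the family $\mathcal H=\{\operatorname{Fit}(T_\theta):\theta\in\Theta\}$ has at most $(N2^H+1)^d$ members. By Lemma 3.5(c), the mixture $\mathbb E_{\theta\sim G}\operatorname{Fit}(T_\theta)$ is within expected distance $d/(N+1)$ of $P^G$.

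Let $\mathcal M$ contain all averages of $k$ members of $\mathcal H$, with repetition allowed. By Lemma A.1, one of them is within $O(\sqrt{K/k})$ of that mixture. Apply Lemma A.2 with $\nu=P^G$ and $\hat E(\varphi)=N^{-1}\sum_i\varphi(x_{i1},y_{i1})$. Using (F2) with $v=1$, and the fact that distances between policies are at most one, we obtain

$$\mathbb E\|\hat\mu-P^G\|\lesssim\frac KN+\sqrt{\frac Kk}+\sqrt{\frac{kK(H+\log N)}N}.$$

Taking $k=\lceil\sqrt{N/(H+\log N)}\rceil$ proves (a).

For (b), the tasks of Theorem 4.1 with $q=1$ must have more than $2^H$ trajectories. Hence $H\lesssim(Nm+K)\log(Nm+K)$, which gives $Nm+K\gtrsim H/\log H$. $\square$

*Proof of Corollary 4.3.* Use the polynomials and task indices of Theorem 4.1 with $q=1$ and with $d$ replaced by $d'=K-2$. Give a demonstrator weights proportional to $(\zeta_0,\dots,\zeta_{d'-1},1,1)$, and use the trajectories

$$f_j(k)=\rho\big(k,\ kj,\ \dots,\ kj^{d'-1},\ -k^2/4,\ -k^2/4\big)+\big(0,\dots,0,\ \psi_j(k),\ 1-\psi_j(k)\big).$$

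These lie in $[-1,1]^K$ for small $\rho$. The demonstrator's reward is proportional to $1+\rho(k\zeta(j)-k^2/2)$, so the optimum is again $k=\zeta(j)$.

Since $m<d'$, the argument that each bit is hidden applies unchanged. For some $b$, the expected average over tasks of $|\hat\pi_{(1,j)}(\psi_j=1)-b_{1j}|$ is therefore at least $5/16$.

As $k\le2B$, the last two features differ from $\psi_j$ and $1-\psi_j$ by at most $\rho B^2$. On each task, one of the rewards $u=e_{K-1}$ and $u=e_K$ thus has expected shortfall at least $|\hat\pi_{(1,j)}(\psi_j=1)-b_{1j}|-2\rho B^2$. Choosing $\rho$ with $2\rho B^2\le5/16-0.3$ completes the proof. $\square$
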